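# On the Optimal Horizon Dependence of the Actor-Critic Algorithm for the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free methods can solve the linear quadratic regulator (LQR) with about $1/\epsilon$ samples, but the known bounds are not sharp in the horizon. We analyze the actor-critic (AC) algorithm that updates the actor and the critic from one TD error per iteration. For every discount factor $\gamma$, it finds an $\epsilon$-optimal policy with probability $1-\delta$ from $O(\kappa^3\log(1/\delta)/((1-\gamma)\epsilon))$ transitions, plus a number independent of $\epsilon$. Here $\kappa$ bounds the curvature of the optimal value function. Neither a stable initial policy nor a projection is needed. For nonexpansive systems the complexity is $\widetilde O((1-\gamma)^{-4}\epsilon^{-1})$ for all $\epsilon\le 1$, and this order is optimal. In contrast, local policy gradient methods with Monte Carlo returns need $\widetilde\Omega((1-\gamma)^{-5}\epsilon^{-1})$ transitions, even with a baseline.

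## 1. Introduction

In reinforcement learning, a policy gradient can be estimated from the observed cumulative cost or from the temporal difference (TD) error of a learned value function. The second choice gives the actor-critic algorithm, which is expected to be more efficient when the horizon $H=1/(1-\gamma)$ is long.

Jin, Schmitt and Wen [8] examined this expectation for the discounted LQR with Gaussian noise. Their main result, [8, Theorem 6.3], leads to $O(H/(\delta\epsilon))$ actor updates with $O(H^4/(\delta\epsilon))$ TD steps each. It assumes a stable initial policy, a discount factor close to $1$, and a deterministic bound on the gradient estimator. Their evidence that the critic helps is a comparison of upper bounds.

In this paper we remove the three assumptions, obtain the optimal power of $H$, and establish the benefit of the critic through a lower bound.

### 1.1. Related work

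Global convergence of policy gradient methods for the LQR was proved in [5]. Sample bounds were improved in [15, 16], and Li and Xie [14] obtained $\widetilde O(\mathrm{polylog}(1/\delta)/\epsilon)$. Least-squares policy iteration is analyzed in [11].

For AC methods with average cost, the rate $\epsilon^{-5}$ of [24] was reduced to $\epsilon^{-1}\log^2(1/\epsilon)$ by Zhou and Lu [25], who assume stable and bounded iterates. Ju, Kotsalis and Lan [9] obtain $\epsilon^{-1}\log^7(1/(\epsilon\delta))$ on one trajectory from a stable initial policy. With one sample per update, [4] gives $\epsilon^{-2}$ under a stability assumption on the iterates. An exact single-loop iteration is studied in [27], and [17] finds a stable policy by varying the discount factor.

These sample bounds do not identify the optimal dependence on the horizon or on the Riccati solution $P^*$. Even for model-based control, the perturbation bound of Simchowitz and Foster [20] contains $\|P^*\|^8$. Instance-dependent lower bounds are given in [13, 22, 26]. For finite Markov decision processes, the optimal horizon dependence was found in [2].

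The work closest to our separation is that of Tu and Recht [21]. They compare the asymptotic risk of a specific policy gradient scheme under several baselines on finite-horizon problems, and find gaps that grow with the horizon. Our lower bound is non-asymptotic and holds however the gradient estimates are processed.

### 1.2. Contribution

Our main result, Theorem 5.4, states that after $T\ge T_0$ iterations, each using two transitions, the averaged AC policy satisfies

$$
J(\bar K)-J(K^*)\le C\,\frac{nd(n+d)\,\kappa^3\log(2/\delta)}{(1-\gamma)\,T}
$$

with probability $1-\delta$. Here $n$ and $d$ are the state and control dimensions, and $C$ is universal. The system only needs to have a finite optimal cost, so the optimal policy itself may be unstable. The proof also covers the average cost, where it gives the rate $1/\epsilon$ without a factor $\log(1/\epsilon)$.

Table 1 shows the consequences. The class $\mathcal C$ consists of the systems with $\|A\|,\|B\|\le1$ and identity cost and noise matrices.

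| Method | Setting | Transitions |
|---|---|---|
| Policy gradient [8] | fixed system | $O(H^9/(\delta\epsilon))$ |
| AC [8] | fixed system | $O(H^5/(\delta\epsilon)^2)$ |
| **AC, Corollary 5.5** | fixed system | $O(H\log(1/\delta)/\epsilon)+\widetilde O(1)$ |
| **AC, Corollary 5.5** | class $\mathcal C$ | $O(H^4\log(1/\delta)/\epsilon)+\widetilde O(H^4)$ |
| Any method with bounded input power, Proposition 4.2 | class $\mathcal C$ | $\Omega(H^4\log(1/\delta)/\epsilon)$ |
| **Local Monte Carlo gradient methods, Theorem 4.4** | class $\mathcal C$ | $\Omega(H^5/(\epsilon\log H))$ |

*Table 1. Complexities for fixed dimensions. The first two rows multiply the iteration counts of [8] by the work per iteration.*

Two tools carry the upper bound. A matrix-valued potential couples the actor with the critic and gives global convergence. A norm adapted to the optimal closed loop shows that Bellman residuals reach the actor with an amplification that is only logarithmic in $\kappa$.

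### 1.3. Organization

Section 2 fixes the problem and the notation. Section 3 studies the TD error and the propagation of evaluation errors. Section 4 contains the lower bounds. Section 5 analyzes the AC algorithm, and Section 6 concludes.

## 2. Preliminary

We consider

$$
x_{t+1}=Ax_t+Bu_t+\omega_t,\qquad c_t=x_t^\top Sx_t+u_t^\top Ru_t,\qquad x_0=0,
$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$ and independent $\omega_t\sim N(0,D_\omega)$. The policy $K$ applies $u_t=Kx_t+\eta_t$ with $\eta_t\sim N(0,\sigma^2I)$. Its cost is $J(K)=\mathbb E\sum_t\gamma^tc_t$. As in [8], the learner may restart the system from $x_0=0$.

**Assumption 2.1.** Some $K$ satisfies $\sqrt\gamma\,\rho(A+BK)<1$, where $\rho$ is the spectral radius. Moreover, $D_\omega=I$, $\sigma=1$, $S\succeq I$ and $R\succeq I$.

The first condition says that the optimal cost is finite. The others follow from a change of coordinates and a rescaling of the cost. This normalization uses $D_\omega\succ0$, which we take as known as in [9], and a lower bound on the eigenvalues of $S$ and $R$.

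Put $m=n+d$, $B_\gamma=\sqrt\gamma B$ and $W=I+BB^\top$. Define

$$
\begin{aligned}
\mathcal T_K(P)&=S+K^\top RK+\gamma(A+BK)^\top P(A+BK),\\
E(K,P)&=RK+\gamma B^\top P(A+BK),\qquad \Psi(P)=R+B_\gamma^\top PB_\gamma .
\end{aligned}
$$

Expanding the square gives

$$
\mathcal T_{K+Y}(P)=\mathcal T_K(P)+Y^\top E(K,P)+E(K,P)^\top Y+Y^\top\Psi(P)Y. \tag{2.1}
$$

For a policy with finite cost, let $P_K$ be the fixed point of $\mathcal T_K$. By [8, Section 2],

$$
J(K)=\gamma H\operatorname{Tr}[WP_K]+H\operatorname{Tr}R .
$$

The optimal policy $K^*$ and $P^*=P_{K^*}$ satisfy $E(K^*,P^*)=0$ and $I\preceq P^*\preceq P_K$. With $\Psi^*=\Psi(P^*)$, equation (2.1) yields

$$
\mathcal T_{K^*+Y}(P^*)=P^*+Y^\top\Psi^*Y. \tag{2.2}
$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $C,c$ are positive universal constants. We fix numbers $\psi$ and $\kappa$ with

$$
\|\Psi^*\|\le\psi,\qquad \max\{\|P^*\|,\psi,2\}\le\kappa .
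$$

The relative error of a policy is $\operatorname{err}(K)=\operatorname{Tr}[W(P_K-P^*)]/\operatorname{Tr}[WP^*]$. Since $B_\gamma^\top P^*B_\gamma$ has rank at most $n$, we have $\gamma\operatorname{Tr}[WP^*]\le2n\kappa$. Hence

$$
J(K)-J(K^*)\le 2n\kappa H\operatorname{err}(K). \tag{2.3}
$$

On the class $\mathcal C$, the parameter $\psi$ stays bounded as the horizon grows.

**Lemma 2.2.** For a system in $\mathcal C$, we have $\|P^*\|\le H$ and $\|\Psi^*\|\le\min\{H,8n^2\}$.

*Proof.* Comparison with $K=0$ gives $\|P^*\|\le H$, and therefore $\|\Psi^*\|\le1+\gamma H=H$.

Let $A_\gamma=\sqrt\gamma A$ and $\|w\|=1$. The number $w^\top\Psi^*w$ is the minimum of $\sum_t(\|x_t\|^2+\|u_t\|^2)$ subject to $x_{t+1}=A_\gamma x_t+B_\gamma u_t$, $x_0=0$ and $u_0=w$. Put $r=1-1/n$ and

$$
M(z)=(I-zA_\gamma)(I-rzA_\gamma)^{-1},\qquad |z|\le1.
$$

Von Neumann's inequality gives $\|M(z)\|\le\sup_{|y|\le1}|1-y|/|1-ry|=2/(1+r)$. The $n$th power of this number is at most $2$, so $|\det M|\le2$ and $\|\operatorname{adj}M\|\le2$.

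Choose the input with generating function $u(z)=\det M(z)\,w$. It has $u_0=w$ and produces

$$
x(z)=z(I-rzA_\gamma)^{-1}\operatorname{adj}M(z)\,B_\gamma w .
$$

Thus $\|u(z)\|\le2$ and $\|x(z)\|\le2n$. By Parseval's identity, the cost is at most $4+4n^2$. ∎

We use two standard facts. Both concern variables with values in a Euclidean space and hold for $p\ge2$.

**(F1)** A polynomial $f$ of degree $k$ in Gaussian variables satisfies $\|f\|_{L^p}\le p^{k/2}\|f\|_{L^2}$ [7, Theorem 5.10].

**(F2)** Martingale differences $d_j$ satisfy

$$
\Big\|\sum_jd_j\Big\|_{L^p}\le p\Big(\sum_j\|d_j\|_{L^p}^2\Big)^{1/2}
$$

by [3]. If their conditional second moments sum to at most a constant $v$, then by [18, Theorem 4.1],

$$
\Big\|\sum_jd_j\Big\|_{L^p}\le C\sqrt{pv}+Cp\,\Big\|\max_j\|d_j\|\Big\|_{L^p}.
$$

## 3. Policy evaluation

The critic consists of a symmetric matrix $P$ and a scalar $\theta$, and represents the value function $x^\top Px+H\theta$. After a restart we apply $u_0=0$, which produces a state $x\sim N(0,I)$. We then apply $u=Kx+\eta$ and observe the cost $c(x,u)$ and the next state $x'$. The TD error is

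$$
\tilde\delta=c(x,u)+\gamma x'^\top Px'-x^\top Px-\theta=g^\top\Omega g-\theta. \tag{3.1}
$$

Here $g=(x,\eta,\omega)$ is a standard Gaussian vector and $\Omega=\Omega(K,P)$ is symmetric.

**Lemma 3.1.** The TD error satisfies

$$
\mathbb E\big[\tfrac12\tilde\delta(xx^\top-I)\big]=\mathcal T_K(P)-P,\qquad
\mathbb E[\tilde\delta\,\eta x^\top]=2E(K,P),
$$

$$
\mathbb E\tilde\delta=\operatorname{Tr}\Omega-\theta,\qquad
\operatorname{Var}\tilde\delta=2\|\Omega\|_F^2 .
$$

The covariance operators of the two random matrices in the first line have norm at most $C\,\mathbb E\tilde\delta^2$. If $0\preceq P\preceq2P^*$, then $\|\Omega\|\le6\kappa+2\psi\|K-K^*\|^2$.

*Proof.* The diagonal blocks of $\Omega$ are $\mathcal T_K(P)-P$, $\Psi(P)$ and $\gamma P$. Its $(\eta,x)$ block is $E(K,P)$. The identities follow from $\mathbb E[(g^\top\Omega g)(gg^\top-I)]=2\Omega$.

For a fixed matrix $Q$, the Cauchy–Schwarz inequality and (F1) give $\mathbb E[\tilde\delta^2\langle Q,\eta x^\top\rangle^2]\le C\|Q\|_F^2\,\mathbb E\tilde\delta^2$. The same holds with $xx^\top-I$ in place of $\eta x^\top$.

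Finally, the form $c(x,u)+\gamma x'^\top Px'$ is positive semidefinite, so its norm is at most the sum of the norms of its diagonal blocks. By (2.2), this sum is at most $6\kappa+2\psi\|K-K^*\|^2$. Subtracting the positive semidefinite form $x^\top Px$, whose norm is at most $2\kappa$, preserves the bound. ∎

Let $A_*=\sqrt\gamma(A+BK^*)$ and $\mathcal L(X)=A_*^\top XA_*$. The equation $P^*=\mathcal T_{K^*}(P^*)$ implies

$$
\mathcal L(P^*)\preceq P^*-I\preceq(1-1/\kappa)P^*,\qquad \sum_{k\ge0}\mathcal L^k(I)\preceq P^*. \tag{3.2}
$$

A Bellman residual $M$ causes the evaluation error $X=\sum_k\mathcal L^k(M)$, which can be $\kappa$ times larger than $M$. To first order, however, the actor only sees $B_\gamma^\top XA_*$. We measure this matrix with the norm

$$
\|x\|_\star=\sup_{k\ge0}\|A_*^kx\|.
$$

Also put $\Gamma_k=A_*^kB_\gamma(\Psi^*)^{-1/2}$. Part (c) below is a form of Kalman's frequency-domain identity [10].

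**Lemma 3.2.** The following bounds hold.

(a) $\sum_k\|A_*^kx\|_\star^2\le Cn\log\kappa\cdot x^\top P^*x$ for every $x$.

(b) $\lambda:=\sum_k\sup_{\|w\|=1}\|A_*^kB_\gamma w\|_\star\le Cn\sqrt\psi\log\kappa$.

(c) $\|\sum_k\Gamma_ke^{-ik\vartheta}\|\le1$ for every real $\vartheta$.

*Proof.* Let $x,w$ be complex vectors and $x'=A_*x+\Gamma_0w$. Completing the square as in (2.2), with the control $K^*x+(\Psi^*)^{-1/2}w$, gives

$$
\|x\|^2+\|(P^*)^{1/2}x'\|^2\le\|(P^*)^{1/2}x\|^2+\|w\|^2. \tag{3.3}
$$

For $x=(e^{i\vartheta}I-A_*)^{-1}\Gamma_0w$ we have $x'=e^{i\vartheta}x$. Then (3.3) reads $\|x\|\le\|w\|$, which is (c).

Inequality (3.3) also shows that $(P^*)^{1/2}[A_*(P^*)^{-1/2},\ \Gamma_0]$ is a contraction. So is its transpose, and hence

$$
A_*(P^*)^{-1}A_*^\top+\Gamma_0\Gamma_0^\top\preceq(P^*)^{-1}. \tag{3.4}
$$

The sequence $\|A_*^k(P^*)^{-1/2}\|_F^2$ is nonincreasing by (3.4) and has sum at most $n$ by (3.2). The sequence $\|(P^*)^{1/2}\Gamma_k\|_F^2$ is nonincreasing by (3.2) and has sum at most $n$ by (3.4). Both are therefore bounded by $n/(k+1)$. The first bound and (3.2) give

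$$
\|A_*^kx\|_\star^2\le\min\Big\{\frac n{k+1},\,e^{-k/\kappa}\Big\}\,x^\top P^*x .
$$

Now write $\Gamma_k=A_*^{\lceil k/2\rceil}\Gamma_{\lfloor k/2\rfloor}$ and use the second bound, together with $\Gamma_0^\top P^*\Gamma_0\preceq I$. For $\|w\|=1$ we obtain

$$
\|\Gamma_kw\|_\star\le\min\Big\{\frac{2n}{k+1},\,e^{-k/(2\kappa)}\Big\}.
$$

Splitting the sums at $k=\kappa^2$ proves (a) and (b). ∎

For actor errors $Y\in\mathbb R^{d\times n}$ and symmetric critic errors $X$, define

$$
\|Y\|_a=\sup_{\|y\|_\star\le1}\|Yy\|,\qquad
\|X\|_c=\sup_{\|x\|_\star,\|y\|_\star\le1}|x^\top Xy|.
$$

Both norms are at most the spectral norm, and $\|\mathcal L(X)\|_c\le\|X\|_c$. Lemma 3.2(b) gives, for any sequence of symmetric matrices $M_k$,

$$
\Big\|B_\gamma^\top\Big(\sum_k\mathcal L^k(M_k)\Big)A_*\Big\|_a\le\lambda\sup_k\|M_k\|_c. \tag{3.5}
$$

The cost of an actor error is measured by the Euclidean norm $\mathcal N$ defined by

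$$
\mathcal N(Y)^2=\frac{\sum_k\|YA_*^kW^{1/2}\|_F^2}{\operatorname{Tr}[WP^*]}.
$$

By Lemma 3.2(a),

$$
\mathcal N(Y)\le C\sqrt{n\log\kappa}\,\|Y\|_a. \tag{3.6}
$$

**Lemma 3.3.** If $\sqrt\psi\,\lambda\|Y\|_a\le1/2$, then $K^*+Y$ has finite cost and

$$
\operatorname{err}(K^*+Y)\le4\,\mathcal N\big((\Psi^*)^{1/2}Y\big)^2.
$$

*Proof.* Let $x_{t+1}=(A_*+B_\gamma Y)x_t$ with arbitrary $x_0$, and put $v_t=(\Psi^*)^{1/2}Yx_t$. Then

$$
v_t=(\Psi^*)^{1/2}YA_*^tx_0+\sum_{j<t}(\Psi^*)^{1/2}Y\Gamma_{t-1-j}v_j .
$$

The norms of the convolution coefficients sum to at most $\sqrt\psi\,\lambda\|Y\|_a\le1/2$. Young's inequality on finite intervals gives

$$
\sum_t\|v_t\|^2\le4\sum_t\|(\Psi^*)^{1/2}YA_*^tx_0\|^2 .
$$

Since $x_{t+1}=A_*x_t+\Gamma_0v_t$, it follows that $x_t\to0$. So the cost is finite. Summing (2.2) along the trajectory gives $x_0^\top(P_{K^*+Y}-P^*)x_0=\sum_t\|v_t\|^2$. It remains to sum over the columns $x_0$ of $W^{1/2}$. ∎

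## 4. The Policy Gradient method

In this section $H\ge16$ and $0<\epsilon\le1/1600$. We consider the two scalar systems in $\mathcal C$ with

$$
A=\sqrt\gamma,\qquad B=\pm b,\qquad b^2=200\,\epsilon/H^4. \tag{4.1}
$$

Note that $b\le H^{-2}$ and that $K=0$ is stable. The learner may know everything except the sign of $B$.

**Lemma 4.1.** Every $\epsilon$-optimal policy satisfies $BK<0$. Moreover, $J(0)-J(K^*)\le400\epsilon$, and $J(K)\ge J(0)+1/15$ whenever $|K|\ge1/H$.

*Proof.* Let $\Delta=1-\gamma^2\in[1/H,2/H]$. Whenever the cost is finite,

$$
P_K=\frac{1+K^2}{1-\gamma(A+BK)^2}.
$$

For $K=0$ this equals $1/\Delta$, and for $BK\ge0$ it is at least $1/\Delta$.

Take $K$ with $BK<0$ and $|K|=k:=b/(2\Delta)$. The denominator is then at least $\Delta+bk=\Delta(1+2k^2)$. Hence $1/\Delta-P^*\ge k^2/(2\Delta)\ge b^2H^3/64$. So $BK\ge0$ implies $J(K)-J(K^*)\ge b^2H^4/128>\epsilon$.

For every $K$, the denominator is at most

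$$
\Delta(1+2bH|K|)\le\Delta(1+K^2/2+2b^2H^2).
$$

This gives $\Delta P^*\ge1-2b^2H^2$, and also $\Delta P_K\ge1+1/(7H^2)$ for $|K|\ge1/H$. The remaining two claims follow from the formula for $J$. ∎

The first lower bound applies to every method. It is a two-point version of the arguments in [13, 22, 26], and serves as our benchmark.

**Proposition 4.2.** Suppose a method returns an $\epsilon$-optimal policy with probability $1-\delta$ on both systems (4.1). Then on each system its inputs satisfy

$$
\mathbb E\sum_tu_t^2\ge\frac{H^4}{400\,\epsilon}\log\frac1{4\delta}.
$$

*Proof.* By Lemma 4.1, the method identifies the sign of $B$ with error probability at most $\delta$. By the Bretagnolle–Huber inequality, the Kullback–Leibler divergence between the two laws of its observations is at least $\log(1/(4\delta))$. By the chain rule, this divergence is at most $2b^2\,\mathbb E\sum_tu_t^2$. ∎

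We now turn to the gradient estimator of [8, Section 5], to which we add a baseline:

$$
\hat G=\sum_{t=0}^L\eta_tx_t\Big(\sum_{k=t}^L\gamma^kc_k-\beta_t(x_0,\dots,x_t)\Big). \tag{4.2}
$$

A *local Monte Carlo gradient method* makes adaptive queries. Each query specifies

- a gain $|K|\le1/H$,
- a length $L\ge H$, and
- measurable baselines with $|\beta_t|\le H^{10}(1+x_t^2)$.

The method pays $L$ transitions and observes only the value (4.2), computed on a fresh rollout. Its queries and its output are otherwise arbitrary. In particular, it may use any step sizes, momentum, batching or averaging.

The condition on $L$ says that the returns cover the horizon. By Lemma 4.1, the condition on $K$ admits every policy with $J(K)<J(0)+1/15$. For $\epsilon\le c\delta$, this includes the whole sublevel set in which [8, Theorem 5.3] keeps its iterates when started at $K=0$.

Let $\mathsf h^2(p,p')=1-\int\sqrt{pp'}$ denote the squared Hellinger distance.

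**Lemma 4.3.** For every query, the laws of $\hat G$ under the two systems satisfy $\mathsf h^2\le Cb^2(L/H)\log H$.

*Proof.* We bound the larger distance between the laws of $(x,\hat G)$, where $x$ is the path $x_0,\dots,x_{L+1}$. Vectors in inner products are indexed by $0\le t\le L$.

*Step 1: reduction to a Gaussian shift.* Put $\varsigma^2=1/(1+b^2)$ and $w_t=x_{t+1}-Ax_t$. The innovations $e_t=w_t-BKx_t=B\eta_t+\omega_t$ are independent $N(0,\varsigma^{-2})$ variables. Given $x$, the vector $\eta$ is Gaussian with mean $\varsigma^2(Bw-b^2Kx)$ and covariance $\varsigma^2I$.

For $r\in[-b,b]$, define a law $\mathbb P_r$ as follows. Draw $x$ from the system $B=b$, and set

$$
\eta=\varsigma^2(rw-b^2Kx)+\xi,\qquad \xi\sim N(0,\varsigma^2I)\text{ independent of }x .
$$

Then $\mathbb P_b$ is the true law for $B=b$. The law $\mathbb P_{-b}$ differs from the true law for $B=-b$ only in the marginal of $x$.

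We have $1/(4H)\le1-(A+bK)\le2/H$, so $\mathbb Ex_t^2\le CH$. The divergence between the two marginals is therefore at most

$$
2b^2K^2\sum_{t\le L}\mathbb Ex_t^2\le Cb^2L/H,
$$

and this also bounds their squared Hellinger distance.

The score of the family $\mathbb P_r$ is $\langle w,\xi\rangle$. The score of a statistic is the conditional expectation of the full score [6, Chapter I]. So $(x,\hat G)$ has Fisher information

$$
\mathcal I(r)=\mathbb E_r\big[\mathbb E_r[\langle w,\xi\rangle\mid x,\hat G]^2\big].
$$

Integrating the derivative of the square root of the density shows that its laws at $r=\pm b$ satisfy $\mathsf h^2\le b^2\sup_r\mathcal I(r)$. Since $L\ge H$ implies $\log L\le(L/H)\log H$, it suffices to prove

$$
\mathcal I(r)\le C(\log L+L/H). \tag{4.3}
$$

*Step 2: integration by parts.* For fixed $x$, write $\hat G=f(\eta)=\langle v,\eta\rangle+p(\eta)$, where

$$
v_t=x_t(\mathcal R-y_t),\qquad \mathcal R=(1+K^2)\sum_{k\le L}\gamma^kx_k^2,
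$$

$$
y_t=\beta_t+(1+K^2)\sum_{k<t}\gamma^kx_k^2-\varsigma^2\sum_{k=t}^L\gamma^k,
$$

$$
p(\eta)=\sum_t\eta_tx_t\sum_{k=t}^L\gamma^k(2Kx_k\eta_k+\eta_k^2-\varsigma^2).
$$

The variable $y_t$ depends only on $x_0,\dots,x_t$. Step 3 will show that $v\ne0$ almost surely. Consider the polynomial vector field

$$
V(\eta)=\|v\|^{-2}\big(\langle w,\nabla f\rangle v-\langle v,\nabla p\rangle w\big).
$$

It is divergence-free because $\nabla^2p$ is symmetric, and it satisfies $\langle V,\nabla f\rangle=\langle w,\nabla f\rangle$. Gaussian integration by parts therefore gives

$$
\mathbb E[\langle V-w,\xi\rangle\varphi(f)\mid x]=0
$$

for every smooth $\varphi$ with compact support. Thus $\langle V,\xi\rangle$ and $\langle w,\xi\rangle$ have the same conditional expectation given $(x,\hat G)$.

For each $x$ we use the one with the smaller second moment. Put $\pi=\mathbb E[\|\nabla p\|^4\mid x]^{1/4}$. The Cauchy–Schwarz inequality gives

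$$
\mathbb E[\langle V,\xi\rangle^2\mid x]\le C\,\frac{\langle v,w\rangle^2+\|w\|^2\pi^2}{\|v\|^2}.
$$

With $\min\{1,z^2\}\le z^{2/3}$, we obtain

$$
\mathcal I(r)\le C\,\mathbb E\frac{\langle v,w\rangle^2}{\|v\|^2}+C\,\mathbb E\Big[\|w\|^2\Big(\frac{\pi}{\|v\|}\Big)^{2/3}\Big]. \tag{4.4}
$$

*Step 3: a negative moment.* We claim that

$$
\mathbb E\|v\|^{-3/4}\le CH^{-9/4}. \tag{4.5}
$$

Let $h=\lfloor H/2\rfloor$. The inverse covariance of $(x_1,\dots,x_h)$ is the quadratic form $\varsigma^2\sum_{t<h}(z_{t+1}-(A+bK)z_t)^2$ with $z_0=0$. On the span of the two sine vectors of lowest frequency with $z_0=z_h=0$, this form is at most $C\|z\|^2/H^2$. Hence the covariance has two eigenvalues of size at least $cH^2$.

For independent standard Gaussians $g_1,g_2$, the variable $l_1(g_1+a_1)^2+l_2(g_2+a_2)^2$ has density at most $1/(2\sqrt{l_1l_2})$. This follows by computing the area of an elliptic annulus. After diagonalization, $\Sigma=\sum_{t\le h}x_t^2$ thus has density at most $C/H^2$.

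Given $x_0,\dots,x_h$, the vector $(x_{h+1},\dots,x_{2h})$ has the same covariance as above, and its weights $\gamma^k$ in $\mathcal R$ are at least $1/4$. By eigenvalue interlacing, $\mathcal R$ also has conditional density at most $C/H^2$.

Finally, $\|v\|^2\ge\Sigma(\mathcal R-\bar y)^2$, where $\bar y=\Sigma^{-1}\sum_{t\le h}x_t^2y_t$ depends only on $x_0,\dots,x_h$. The density bounds give

$$
\mathbb E\big[|\mathcal R-\bar y|^{-3/4}\mid x_0,\dots,x_h\big]\le CH^{-3/2},\qquad
\mathbb E\,\Sigma^{-3/8}\le CH^{-3/4}.
$$

This proves (4.5). By Hölder's inequality, every $Z\ge0$ then satisfies

$$
\mathbb E\big[Z\|v\|^{-2/3}\big]\le CH^{-2}\|Z\|_{L^9}. \tag{4.6}
$$

*Step 4: the second term of (4.4).* In this step $O(\cdot)$ refers to any fixed moment norm. We have $x_t=O(\sqrt H)$, $w_t=O(1)$ and $\eta_t-\xi_t=O(H^{-2})$. Since the $\xi_t$ are independent of each other and of $x$,

$$
\sum_{k=t}^L\gamma^k(2Kx_k\eta_k+\eta_k^2-\varsigma^2)=O(\gamma^t\sqrt H),\qquad
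\sum_{j\le t}\eta_jx_j=O(H+t).
$$

The derivative $\partial p/\partial\eta_t$ equals $x_t$ times the first sum plus $2\gamma^t(Kx_t+\eta_t)$ times the second. It is therefore $O(\gamma^t(H+t))$, which gives $\pi=O(H^{3/2})$. Since $\|w\|^2=O(L)$, inequality (4.6) bounds the second term of (4.4) by $CL/H$.

*Step 5: the first term of (4.4).* In $w=e+bKx$, the part $bKx$ contributes at most $Cb^2K^2LH\le CL/H$. For the part $e$ we use the method of mixtures [1]. Put

$$
\phi_t=(x_t,-x_ty_t)^\top,\qquad \mathbf s=\sum_t\phi_te_t,\qquad \mathbf M=\sum_t\phi_t\phi_t^\top,\qquad
\Upsilon=\mathbf s^\top(\mathbf M+I/H)^{-1}\mathbf s .
$$

Since $\phi_t$ is predictable, $\exp(\varsigma^2(z^\top\mathbf s-\frac12z^\top\mathbf Mz))$ has mean one for each fixed $z\in\mathbb R^2$. Integrating over $z\sim N(0,H\varsigma^{-2}I)$ gives

$$
\mathbb E\big[e^{\varsigma^2\Upsilon/2}\det(I+H\mathbf M)^{-1/2}\big]=1 .
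$$

Jensen's inequality and the bound on the baselines now yield

$$
\varsigma^2\,\mathbb E\Upsilon\le2\log(1+H\,\mathbb E\operatorname{Tr}\mathbf M)\le C\log L .
$$

For $z=(\mathcal R,1)^\top$ we have $v_t=z^\top\phi_t$, so $\langle v,e\rangle^2\le(\|v\|^2+\|z\|^2/H)\Upsilon$. Distinguishing whether $\|v\|^2\ge\|z\|^2/H$, we get

$$
\frac{\langle v,e\rangle^2}{\|v\|^2}\le2\Upsilon+\|e\|^2\Big(\frac{\|z\|}{\sqrt H\,\|v\|}\Big)^{2/3}.
$$

Here $\|z\|/\sqrt H=O(H^{3/2})$, so (4.6) bounds the mean of the last term by $CL/H$. This proves (4.3). ∎

**Theorem 4.4.** Suppose a local Monte Carlo gradient method uses at most $N$ transitions and returns an $\epsilon$-optimal policy with probability at least $3/4$ on both systems (4.1). Then

$$
N\ge\frac{c\,H^5}{\epsilon\log H}.
$$

*Proof.* By Lemma 4.3, a query of length $L$ has $\mathsf h^2\le aL$ with $a=Cb^2H^{-1}\log H$. We may assume $aN\le1$.

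Fix the internal randomness of the method. By induction on the budget, the two laws of the transcript satisfy $1-\mathsf h^2\ge1-aN$. Indeed, conditioning on the answer to a first query of length $L$ gives the lower bound $(1-aL)(1-a(N-L))\ge1-aN$.

The total variation distance is therefore at most $\sqrt{2aN}$, also after averaging over the internal randomness. By Lemma 4.1 it is at least $1/2$. Hence $aN\ge1/8$, and (4.1) gives the claim. ∎

## 5. The Actor-Critic Algorithm

The actor direction in Algorithm 1 is one summand of the AC estimator in [8, Section 6]. The critic direction is the stochastic semi-gradient of [8, Section 3] with centered features. In contrast to [8], the critic takes one step per iteration, and the actor iterates are averaged as in [19].

> **Algorithm 1: The actor-critic algorithm**
>
> **Input:** step size $\alpha$ and an even number $T$.
>
> 1. Set $K_0=0$, $P_0=I$ and $\theta_0=0$.
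> 2. For $s=0,\dots,T-1$, draw a fresh TD error $\tilde\delta_s$ by (3.1) at $(K_s,P_s,\theta_s)$, and update
> $$
> \theta_{s+1}=\theta_s+\alpha\tilde\delta_s,\qquad
> P_{s+1}=P_s+\tfrac\alpha2\tilde\delta_s(xx^\top-I),\qquad
> K_{s+1}=K_s-\alpha\tilde\delta_s\,\eta x^\top .
> $$
> 3. Return $\bar K=\frac2T\sum_{s=T/2}^{T-1}K_s$.

The initial policy may have infinite cost. For $\delta\in(0,1)$, define

$$
q=4\log(m\kappa T/\delta),\qquad \Lambda=C_0m^2\psi q^3 .
$$

The universal constant $C_0$ is chosen so large that $\Lambda$ dominates the fixed multiples of $m\psi$, $\sqrt\psi\,\lambda$ and $(1+\lambda)\sqrt{nq}$ that occur below. This is possible by Lemma 3.2(b). We assume

$$
\frac{\Lambda^6\kappa}{T}\le\alpha\le\frac1{\Lambda^6\kappa\sqrt T}. \tag{5.1}
$$

This range is nonempty exactly when $T\ge\Lambda^{24}\kappa^4$. For all sufficiently large $T$, it contains the parameter-free choice $\alpha=T^{-2/3}$.

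Put $\zeta=\Lambda\kappa\sqrt\alpha$ and $\tau=\lceil2q\kappa/\alpha\rceil$. Then (5.1) implies

$$
\zeta\sqrt\kappa\le\Lambda^{-8},\qquad 16q\tau\le T,\qquad
100m\kappa^2\Big(1-\frac\alpha{2\kappa}\Big)^\tau\le\zeta. \tag{5.2}
$$

The last inequality bounds every initial-value term below by $\zeta$ after $\tau$ steps.

Write $X_s=P_s-P^*$, $Y_s=K_s-K^*$, $E_s=E(K_s,P_s)$ and $\Omega_s=\Omega(K_s,P_s)$. Let $\mathbb E_s$ be the expectation given the past before iteration $s$. We call the index $s$ *regular* if

$$
0\preceq P_s\preceq2P^*,\qquad \|Y_s\|\le3\sqrt\kappa,\qquad |\theta_s|\le49m\kappa\psi .
$$

At a regular index, Lemma 3.1 gives $\|\Omega_s\|\le24\kappa\psi$ and $|\operatorname{Tr}\Omega_s|\le48m\kappa\psi$.

At a regular index, let $\xi_s=(\xi_s^\theta,\xi_s^P,\xi_s^K)$ be $\tilde\delta_s\cdot(1,\frac12(xx^\top-I),\eta x^\top)$ minus its conditional mean. At other indices, put $\xi_s=0$. With $\Phi=(1-\alpha)\mathrm{Id}+\alpha\mathcal L$, define

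$$
U_0=0,\qquad U_{s+1}=(1-\alpha)U_s+\alpha\xi_s,\qquad
V_s=\alpha\sum_{j=1}^\tau\Phi^{j-1}(\xi^P_{s-j})\quad(s\ge\tau).
$$

The map $\Phi$ does not increase $\|\cdot\|_c$. By (3.2), $\pm X\preceq aP^*$ implies $\pm\Phi(X)\preceq(1-\alpha/\kappa)aP^*$.

**Lemma 5.1.** There is an event $\mathcal A$ of probability at least $1-\delta/2$ on which

$$
\|U_s\|_F\le\zeta\quad(0\le s\le T),\qquad \|V_s\|_c\le n\zeta\sqrt{\alpha\tau}\quad(\tau\le s\le T).
$$

*Proof.* At a regular index, $\mathbb E_s\tilde\delta_s^2\le C(m\kappa\psi)^2$. Given the past, $\xi_s$ is a polynomial of degree four in Gaussian variables. Lemma 3.1 and (F1) thus give $\|\xi_s\|_{L^q}\le Cq^2m^2\kappa\psi$.

The squared weights in $U_s$ sum to at most $\alpha$. Hence (F2) gives $\|U_s\|_{L^q}\le\zeta/e$.

By John's theorem, there is a Euclidean norm on the symmetric matrices that lies between $\|\cdot\|_c$ and $n\|\cdot\|_c$. Applying (F2) in this norm bounds the $L^q$ norm of $\|V_s\|_c$ by $n\zeta\sqrt{\alpha\tau}/e$. By Markov's inequality, the total failure probability is at most $2Te^{-q}\le\delta/2$. ∎

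The next two lemmas are deterministic on $\mathcal A$. Subtracting filtered noise is familiar from the analysis of Q-learning [23]. The potential $Q_s$ below is a matrix analogue of the potentials that add a distance to a value in policy mirror descent [12].

**Lemma 5.2.** On $\mathcal A$, every index $s\le T$ is regular, and

$$
\pm X_s\preceq a_sP^*,\qquad a_s=\max\Big\{\Big(1-\frac{\alpha}{2\kappa}\Big)^s,\,4\zeta\Big\}.
$$

*Proof.* Define

$$
\tilde P_s=P_s-U_s^P,\qquad \tilde Y_s=Y_s+U_s^K,\qquad Q_s=\tilde P_s+\tfrac12\tilde Y_s^\top\tilde Y_s .
$$

We prove by induction that

$$
(1-a_s)P^*+\zeta I\preceq\tilde P_s\preceq Q_s\preceq(1+a_s)P^*-\zeta I. \tag{5.3}
$$

This holds for $s=0$, since $a_0=1$, $\tilde P_0=I$ and $Q_0=I+\frac12K^{*\top}K^*\preceq P^*$.

Suppose that (5.3) holds at $s$ and that all earlier indices are regular. Then $\pm X_s\preceq a_sP^*$ and $\|\tilde Y_s\|\le2\sqrt\kappa$. Also, $\theta_s-U_s^\theta$ is a convex combination of $0$ and the numbers $\operatorname{Tr}\Omega_j$ with $j<s$. So $s$ is regular, and Lemma 3.1 gives

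$$
\tilde P_{s+1}=(1-\alpha)\tilde P_s+\alpha\mathcal T_{K_s}(P_s),\qquad
\tilde Y_{s+1}=\tilde Y_s-\alpha(2E_s+U_s^K). \tag{5.4}
$$

For the lower bound, $P_s\succeq(1-a_s)P^*$ and (2.2) imply

$$
\mathcal T_{K_s}(P_s)\succeq(1-a_s)P^*+a_sI\succeq\Big(1-a_s+\frac{a_s}{2\kappa}\Big)P^*+\zeta I .
$$

Since $a_{s+1}\ge(1-\alpha/(2\kappa))a_s$, the lower bound in (5.3) holds at $s+1$.

For the upper bound, let $K'=K_s-\tilde Y_s=K^*-U_s^K$. By (2.1) and $\Psi(P_s)\succeq I$,

$$
\mathcal T_{K_s}(P_s)-\tilde Y_s^\top E_s-E_s^\top\tilde Y_s\preceq\mathcal T_{K'}(P_s)-\tilde Y_s^\top\tilde Y_s .
$$

We also have

$$
-\tilde Y_s^\top U_s^K-(U_s^K)^\top\tilde Y_s\preceq\tilde Y_s^\top\tilde Y_s+\zeta^2I,\qquad
\alpha\|2E_s+U_s^K\|^2\le\alpha(49\kappa\psi)^2\le\zeta^2 .
$$

Expanding $Q_{s+1}$ with (5.4) and inserting these three bounds yields

$$
Q_{s+1}\preceq(1-\alpha)Q_s+\alpha\big(\mathcal T_{K'}(P_s)+\zeta^2I\big).
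$$

Now use $P_s\preceq(1+a_s)P^*$, (2.2), $3\psi\zeta\le1$ and $a_s\ge4\zeta$. They give

$$
\mathcal T_{K'}(P_s)+\zeta^2I\preceq(1+a_s)P^*+(3\psi\zeta^2-a_s)I
\preceq\Big(1+a_s-\frac{a_s}{2\kappa}\Big)P^*-\zeta I .
$$

This proves the upper bound at $s+1$. ∎

To study the iterates near the optimum, put $\Psi_s=\Psi(P_s)$ and

$$
Z_s=B_\gamma^\top X_sA_*,\qquad M_s=Y_s^\top Z_s+Z_s^\top Y_s+Y_s^\top\Psi_sY_s .
$$

On $\mathcal A$ we have $I\preceq\Psi_s\preceq2\psi I$. By (2.1) and Lemma 3.1, the updates become

$$
Y_{s+1}=Y_s-\alpha(2\Psi_sY_s+2Z_s+\xi_s^K),\qquad
X_{s+1}=\Phi(X_s)+\alpha(M_s+\xi_s^P). \tag{5.5}
$$

**Lemma 5.3.** Let $\mu=4\psi\Lambda^2\zeta^2$. On $\mathcal A$, for $T/2\le s\le T$,

$$
\|Y_s\|_a\le\Lambda\zeta,\qquad \|M_s\|_c\le\mu,\qquad
\|X_s\|_c\le\Lambda\zeta\sqrt\kappa+\alpha\tau\mu .
$$

Moreover, $\mathbb E_s\tilde\delta_s^2\le300m\kappa^2$ for $T/2\le s<T$.

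*Proof.* For $t\ge\tau$, define the nonincreasing function

$$
h(t)=4\psi\zeta+\max_{t\le s\le T}\|Z_s\|_a .
$$

For $s\ge\tau$, Lemma 5.2 gives $\|Z_s\|\le4\zeta\sqrt{\psi\kappa}$. Hence $h(\tau)\le8\psi\zeta\sqrt\kappa$.

The actor recursion in (5.4) can be written as

$$
\tilde Y_{s+1}=(I-2\alpha\Psi_s)\tilde Y_s-2\alpha Z_s+\alpha(2\Psi_s-I)U_s^K .
$$

Consequently,

$$
\|\tilde Y_{s+1}\|_a\le(1-2\alpha)\|\tilde Y_s\|_a+2\alpha\big(\|Z_s\|_a+2\psi\zeta\big), \tag{5.6}
$$

and the same holds in the spectral norm. Iterating (5.6) for $\tau$ steps shows that

$$
\|Y_s\|_a\le h(t),\qquad \|M_s\|_c\le4\psi h(t)^2\qquad\text{for }s\ge t+\tau. \tag{5.7}
$$

For $s\ge t+2\tau$, unrolling the recursion for $X_s-U_s^P$ gives

$$
X_s=U_s^P+\Phi^\tau(X_{s-\tau}-U_{s-\tau}^P)+\alpha\sum_{j=1}^\tau\Phi^{j-1}\big(\mathcal L(U_{s-j}^P)+M_{s-j}\big).
$$

The first two terms have norm at most $\zeta$ each. For the third, note that

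$$
\Phi^j=\sum_k\binom jk\alpha^k(1-\alpha)^{j-k}\mathcal L^k,\qquad
\sum_{j\ge k}\binom jk\alpha^{k+1}(1-\alpha)^{j-k}=1 .
$$

Hence $X_s=\sum_k\mathcal L^k(M_k')$ with $\|M_k'\|_c\le3\zeta+4\psi h(t)^2$. By (3.5) and (5.2),

$$
h(t+2\tau)\le(4\psi+3\lambda)\zeta+4\lambda\psi h(t)^2\le\tfrac13\Lambda\zeta+\tfrac12h(t).
$$

After $\lceil\log_2\kappa\rceil\le q$ such rounds, $h\le\frac23\Lambda\zeta+8\psi\zeta\le\Lambda\zeta$. Since $(2q+2)\tau\le T/4$, inequality (5.7) proves the first two claims for all $s\ge T/4$.

For $s\ge T/2$, equation (5.5) gives

$$
X_s=\Phi^\tau(X_{s-\tau})+V_s+\alpha\sum_{j=1}^\tau\Phi^{j-1}(M_{s-j}).
$$

Thus $\|X_s\|_c\le\zeta+n\zeta\sqrt{3q\kappa}+\alpha\tau\mu$, which implies the third claim.

It remains to bound the TD error. For $s\ge2\tau$, the spectral version of (5.6) gives $\|Y_s\|\le8\psi\zeta\sqrt\kappa\le1$. So $\|\Omega_s\|\le8\kappa$ by Lemma 3.1. With $\theta^*=\operatorname{Tr}\Psi^*+\gamma\operatorname{Tr}P^*$, we have

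$$
\operatorname{Tr}\Omega_s-\theta^*=\operatorname{Tr}[\mathcal L(X_s)-X_s+M_s]+\operatorname{Tr}[B_\gamma^\top X_sB_\gamma]+\gamma\operatorname{Tr}X_s .
$$

For $s\ge2\tau$, the absolute value of this difference is at most $16m\zeta\kappa+256n\psi^3\zeta^2\kappa\le\kappa$. The recursion for $\theta_s-U_s^\theta$ then gives $|\theta_s-\theta^*|\le\kappa+2\zeta$ for $s\ge3\tau$. By Lemma 3.1, $\mathbb E_s\tilde\delta_s^2\le256m\kappa^2+9\kappa^2$. ∎

We can now prove the main result.

**Theorem 5.4.** Let Assumption 2.1 hold, let $\gamma,\delta\in(0,1)$, and let $\alpha$ and $T$ satisfy (5.1). With probability at least $1-\delta$, the output of Algorithm 1 has finite cost and satisfies

$$
\operatorname{err}(\bar K)\le C\,\frac{d(n+d)\,\kappa^2\log(2/\delta)}T,
$$

$$
J(\bar K)-J(K^*)\le C\,\frac{nd(n+d)\,\kappa^3\log(2/\delta)}{(1-\gamma)\,T}.
$$

The first bound also holds for the average cost, that is, for $\gamma=1$.

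*Proof.* We work on $\mathcal A$, and a bar denotes the average over $T/2\le s<T$. Averaging (5.5) gives

$$
\Psi^*\bar Y=-B_\gamma^\top\bar XA_*-\tfrac12\bar\xi^K+r_1,\qquad
\bar X=\sum_k\mathcal L^k(\bar\xi^P+r_2),
$$

where

$$
r_1=\frac{Y_{T/2}-Y_T}{\alpha T}-\overline{(\Psi_s-\Psi^*)Y_s},\qquad
r_2=\bar M+\frac{2(X_{T/2}-X_T)}{\alpha T}.
$$

By Lemma 5.2, $\|\Psi_s-\Psi^*\|\le4\psi\zeta$. Together with Lemma 5.3, this shows that

$$
\|r_1\|_a+\|r_2\|_c\le C\Big(\psi\Lambda^2\zeta^2+\frac{\Lambda\zeta\sqrt\kappa}{\alpha T}\Big).
$$

Eliminating $\bar X$, we obtain $(\Psi^*)^{1/2}\bar Y=-\bar\Xi+r$, where

$$
\Xi_s=\tfrac12(\Psi^*)^{-1/2}\xi_s^K+\sum_k\Gamma_k^\top\xi_s^PA_*^{k+1}.
$$

By (3.5), $\|r\|_a\le\|r_1\|_a+\lambda\|r_2\|_c$. Then (3.6) and (5.1) give

$$
\mathcal N(r)\le\Lambda^4\zeta^2+\frac{\Lambda^2\zeta\sqrt\kappa}{\alpha T}
=\Lambda^6\alpha\kappa^2+\frac{\Lambda^3\kappa^{3/2}}{\sqrt\alpha\,T}\le\frac{2\kappa}{\sqrt T}. \tag{5.8}
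$$

Next we bound the variance of $\Xi_s$. The matrix $\Xi_s$ is the sum of a linear map of $\xi_s^K$ and a linear map of $\xi_s^P$. We claim that each map, from the Frobenius norm to $\mathcal N$, has squared Hilbert–Schmidt norm at most $d$. Let $\mathbf e_i$ denote the coordinate vectors. For the first map, (3.2) gives

$$
\sum_{i,j}\mathcal N\big((\Psi^*)^{-1/2}\mathbf e_i\mathbf e_j^\top\big)^2
=\operatorname{Tr}[(\Psi^*)^{-1}]\,\frac{\sum_t\|A_*^tW^{1/2}\|_F^2}{\operatorname{Tr}[WP^*]}\le d .
$$

For the second map, consider the sequence

$$
t\mapsto\sum_k(\Gamma_k^\top\mathbf e_i)\,(\mathbf e_j^\top A_*^{k+t+1}W^{1/2}).
$$

It is a correlation of two sequences, so its Fourier transform is a product. By Lemma 3.2(c), the transform of $(\Gamma_k)$ has squared Frobenius norm at most $d$ at every frequency. Parseval's identity therefore bounds the sum of squares over $i,j,t$ by

$$
d\sum_t\|A_*^tW^{1/2}\|_F^2\le d\operatorname{Tr}[WP^*].
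$$

This proves the claim.

Let $\Xi_s'$ be $\Xi_s$ multiplied by the predictable indicator of $\mathbb E_s\tilde\delta_s^2\le300m\kappa^2$. These are martingale differences, and $\bar\Xi'=\bar\Xi$ on $\mathcal A$ by Lemma 5.3. The claim and Lemma 3.1 give

$$
\mathbb E_s\,\mathcal N(\Xi_s')^2\le v:=Cmd\kappa^2 .
$$

By (F1) and $q\ge\log T$, the $L^q$ norm of $\max_s\mathcal N(\Xi_s')$ is at most $Cq^2\sqrt v$. Apply the second part of (F2) with $p=2+\log(1/\delta)\le q$. Since $T\ge q^5$,

$$
\|\mathcal N(\bar\Xi')\|_{L^p}\le C\sqrt v\Big(\sqrt{\frac pT}+\frac{pq^2}T\Big)\le C\sqrt{\frac{vp}T}.
$$

By Markov's inequality, $\mathcal N(\bar\Xi')\le C\sqrt{vp/T}$ with probability at least $1-\delta/2$.

On $\mathcal A$ we also have $\sqrt\psi\,\lambda\|\bar Y\|_a\le\Lambda^2\zeta\le1/2$. Lemma 3.3 and (5.8) now give the first bound, and (2.3) gives the second. The proof of the first bound did not use $\gamma<1$. ∎

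Condition (5.1) can be met for all $T\ge T_0$, where

$$
T_0=\kappa^4\operatorname{poly}\big(m,\psi,\log(\kappa/\delta)\big)
$$

does not depend on $\epsilon$. This yields the upper bounds in Table 1.

**Corollary 5.5.** Algorithm 1 returns an $\epsilon$-optimal policy with probability $1-\delta$ from the following numbers of transitions.

(a) For a fixed system that has a stable policy, uniformly in $\gamma\in(0,1)$,

$$
O\Big(\frac{\log(2/\delta)}{(1-\gamma)\epsilon}+\operatorname{polylog}(2/\delta)\Big).
$$

(b) Uniformly over $\mathcal C$, for $\gamma\ge1/2$,

$$
\frac1{(1-\gamma)^4}\Big(C\,\frac{nd(n+d)\log(2/\delta)}\epsilon+\operatorname{poly}\big(n,d,\log(H/\delta)\big)\Big).
$$

*Proof.* In (a), $P^*$ is bounded by the undiscounted value matrix of the stable policy. So $\kappa$ and $\psi$ can be chosen independently of $\gamma$. In (b), Lemma 2.2 allows $\kappa=H$ and $\psi\le8n^2$. Both claims follow from Theorem 5.4. ∎

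Finally, we check that Algorithm 1 obeys the constraints of Section 4. On the systems (4.1) we may take $\psi=2$, and on $\mathcal A$ we have $|K^*|,|Z_s|\le bH$. Then (5.6) gives

$$
|K_s|\le2bH+5\zeta\le1\qquad\text{for all }s\le T.
$$

If the algorithm is stopped when $|K_s|>1$, the guarantee is unchanged and every input has second moment at most $2$. Proposition 4.2 thus shows that the leading term in Corollary 5.5(b) is optimal in $\gamma$, $\epsilon$ and $\delta$. In particular, the exponent of $\kappa$ in Theorem 5.4 cannot be lowered.

If moreover $\alpha=\Lambda^6H/T$, $T\ge H^4/\epsilon$ and $\epsilon\le1/(100\Lambda^8H)$, the same estimate gives $|K_s|\le1/H$. The AC algorithm then uses only the gains allowed in Theorem 4.4. For fixed $\delta$ and small $\epsilon$, it needs fewer transitions than every local Monte Carlo gradient method by a factor of order at least $H/\log H$.

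## 6. Conclusion

An actor-critic algorithm with one TD error per update solves the discounted LQR whenever the optimal cost is finite. On nonexpansive systems, the leading term of its sample complexity is optimal in the horizon, the accuracy and the confidence. Local methods based on Monte Carlo returns lose one more power of the horizon, up to a logarithm, and a baseline does not remove this loss. This gives a proof of the advantage of the critic suggested in [8].

The upper bound uses restarts and a known noise covariance, so it does not cover the single-trajectory setting of [9]. We do not claim that its dependence on the dimension is optimal. In particular, the polynomial in $T_0$ has a large degree, which we have not tried to reduce.
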